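\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Cor}[Th]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\what}{\widehat}

\title{An unbounded gap in the positive definite functions approach\\ to real mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandeira, Doppelbauer, and Kunisky conjectured that the method of positive definite functions never improves on the Welch bound for mutually unbiased bases (MUBs) in $\CC^d$. We study the real problem, where the method can be compared with the truth: $\RR^d$ has at most two MUBs unless $d$ is a perfect square. We prove that, for every sufficiently large $d$ that is twice the order of a real Hadamard matrix, the best bound the method gives is exactly the real Welch bound $d/2+1$. In infinitely many dimensions it therefore returns $d/2+1$ when the answer is $2$.

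Our dual certificates are finitely supported measures on $O(d)$, so their feasibility is a spectral gap problem, which we solve with the exact constant. In particular, for all sufficiently large $d=2^t$, the Walsh--Hadamard matrix, multiplied on both sides by independent uniformly random signed permutations, defines an averaging operator of norm exactly $2/d$ on the mean-zero functions in $L^2(O(d))$.
\end{abstract}

\tableofcontents

\section{Introduction}

Counting mutually unbiased bases (MUBs) is a natural test for convex relaxations of packing problems. There is an elementary upper bound in every dimension, several relaxations reproduce it, and one would like to know whether they can do better. This paper concerns the real version of the problem.

\begin{Def}
Two orthonormal bases of $\RR^d$ are \emph{unbiased} if every vector of the first has inner product $\pm1/\sqrt d$ with every vector of the second. We write $N_\RR(d)$ for the largest number of pairwise unbiased orthonormal bases of $\RR^d$.
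\end{Def}

Kolountzakis, Matolcsi, and Weiner \cite{KMW} proposed bounding the number of MUBs in $\CC^d$ by means of positive definite functions on the unitary group. Bandeira, Doppelbauer, and Kunisky \cite{BDK} proved that polynomials of degree at most $6$ cannot beat the Welch bound in $\CC^6$. They conjectured that no positive definite function beats it in any dimension, and that a tensor product of Fourier matrices supplies a dual certificate of this.

Over the reals, a parity argument excludes three MUBs in most dimensions. One might hope that a relaxation using all positive definite functions would detect at least part of so strong an obstruction. We show that, in an infinite family of dimensions, it detects none of it.

\subsection{Real mutually unbiased bases and Hadamard matrices}

A \emph{Hadamard matrix} of order $d$ will mean a matrix in $O(d)$ with all entries $\pm1/\sqrt d$, and $\sH(d)$ denotes the finite set of these. We identify a basis with the orthogonal matrix having it as columns. Then $U$ and $U'$ are unbiased exactly when $U^\top U'\in\sH(d)$.

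The real Welch bound is $N_\RR(d)\le d/2+1$, and it is attained when $d$ is a power of $4$ \cite{CCKS}. For non-square $d$ the situation is very different.

\begin{Prop}[Parity obstruction; see \cite{BSTW}]\label{prop:parity}
If $d$ is not a perfect square, then the graph on $O(d)$ that joins unbiased bases is bipartite. If also $\sH(d)\ne\emptyset$, then $N_\RR(d)=2$.
\end{Prop}

\begin{proof}
A product of an odd number of Hadamard matrices has entries in $\sqrt d\,\QQ$, so it is not the identity. Hence the graph has no odd cycle.
\end{proof}

\subsection{Upper bounds from positive definite functions}

Let $\nu$ be the Haar probability measure of $O(d)$. A continuous function $h$ on $O(d)$ is \emph{positive definite} if every finite matrix $(h(U_i^\top U_j))_{i,j}$ is positive semidefinite. The method of \cite{KMW} leads to the program
\[
B_\RR(d):=\left\{\begin{array}{ll}
\text{infimum of} & h(I)\\[0.3em]
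\text{subject to} & h:O(d)\to\RR\text{ positive definite},\\[0.3em]
& h(H)\le0\text{ for all }H\in\sH(d),\\[0.3em]
& \int h\,d\nu=1
\end{array}\right\}.
\]

\begin{Prop}\label{prop:welch}
For $d\ge2$ we have $N_\RR(d)\le B_\RR(d)\le d/2+1$.
\end{Prop}

\begin{proof}
The first inequality is Theorem 2.3 of \cite{KMW} for the group $O(d)$. For the second we use the same polynomial as they do. The function $\sum_{i,j}U_{ij}^4$ is a diagonal matrix coefficient of $U^{\otimes4}$, so it is positive definite. Its mean is $3d/(d+2)\ge1$, so $h_0(U)=\sum_{i,j}U_{ij}^4-1$ is positive definite too. Finally, $h_0$ vanishes on $\sH(d)$, $h_0(I)=d-1$, and $\int h_0\,d\nu=2(d-1)/(d+2)$.
\end{proof}

\subsection{Main results}

\begin{Th}\label{th:main}
There is an absolute constant $d_0$ such that, whenever $d\ge d_0$ is twice the order of a real Hadamard matrix,
\[
B_\RR(d)=\frac d2+1.
\]
If such a $d$ is not a perfect square, then at the same time $N_\RR(d)=2$.
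\end{Th}

The theorem covers all large powers of $2$. By Paley's construction it covers all large $d=2(q+1)$ with $q\equiv3\pmod4$ a prime power, and under the Hadamard conjecture it would cover all large multiples of $8$.

When a complete set of MUBs exists, it provides a dual certificate. For non-square $d$, every configuration of bases is bipartite, so nothing of this kind is available. We instead determine the norm of two random walks on $O(d)$. Let $W_d<O(d)$ be the group of signed permutation matrices.

\begin{Def}[Dual certificates]\label{def:cert}
Let $w_1,w_2$ be independent and uniform in $W_d$.
\begin{enumerate}
\item For $d=2^t$, the \emph{Walsh certificate} is the law of $w_1Fw_2$, where
\[
F:=\left[\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\right]^{\otimes t}.
\]
\item For $d=2n$ and any $H_0\in\sH(n)$, the \emph{doubled certificate} of $H_0$ is the law of
\[
w_1\cdot\frac1{\sqrt2}\begin{pmatrix}H_0w&H_0w\\H_0w'&-H_0w'\end{pmatrix}\cdot w_2,
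\]
where $w,w'$ are uniform in $W_n$ and all four signed permutations are independent.
\end{enumerate}
\end{Def}

Both are probability measures on $\sH(d)$. The first is the real form of the certificate proposed in \cite{BDK}. For a measure $\mu$ and a unitary representation $\pi$, write $\what\mu(\pi):=\int\pi\,d\mu$. Let $\pi_4$ be the representation of $O(d)$ on homogeneous harmonic polynomials of degree $4$.

\begin{Th}\label{th:gap}
There are absolute constants $C$ and $d_0$ such that the following holds for $d\ge d_0$. If $\mu$ is the Walsh certificate or a doubled certificate in dimension $d$, then $\what\mu(\pi_4)$ is $-2/d$ times an orthogonal projection of rank one, and
\[
\|\what\mu(\pi)\|\le Cd^{-3/2}
\]
for every other non-trivial irreducible representation $\pi$ of $O(d)$. In particular, convolution by $\mu$ has norm exactly $2/d$ on the mean-zero functions in $L^2(O(d))$.
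\end{Th}

This has two further consequences.

\begin{Cor}\label{cor:main}
\begin{enumerate}
\item For $d$ as in Theorem~\ref{th:main}, a measurable subset of $O(d)$ containing no two unbiased bases has measure at most $2/(d+2)$. For such $d$ that are not squares, the graph of Proposition~\ref{prop:parity} thus has chromatic number $2$ but measurable chromatic number at least $d/2+1$.
\item For $d=2^t\ge d_0$ and $s\ge1$, let $U=w_0Fw_1F\cdots Fw_s$ with the $w_i$ independent and uniform in $W_d$. Then $\|\EE\,\pi(U)-\what\nu(\pi)\|\le(2/d)^s$ in every unitary representation $\pi$ of $O(d)$, in particular in tensor powers of all orders.
\end{enumerate}
\end{Cor}

We do not compute $d_0$, and we do not treat dimensions $d\equiv4\pmod8$. Our results concern $\RR^d$ only; we do not prove the complex conjecture of \cite{BDK}.

\subsection{Related work}

\subsubsection{Dual bounds for mutually unbiased bases}

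The closest earlier work is \cite{BDK}. From it we take the dual formulation and the idea of averaging a Hadamard matrix over its equivalence class. Its verification covers finitely many representations in one dimension. Sarkar \cite{Sarkar} shows that degree-four sum-of-squares relaxations in vector coordinates cannot certify the MUB upper bound. In the other direction, preprints from 2026 report computer-assisted proofs that $\CC^6$ has at most three MUBs \cite{OpenAI,CWT}. For dual bounds in sphere packing see \cite{CT}, and for spectral bounds on measurable chromatic numbers see \cite{BNOV}.

\subsubsection{Spectral gaps in compact groups}

In the complex problem, equivalence classes of Hadamard matrices contain tori. In the real problem every dual certificate is finitely supported, and even bounding its Fourier transform away from norm $1$ is a spectral gap problem for a finitely generated group. Sharp answers to such problems are known for Hecke operators \cite{LPS}. For general generators with algebraic entries, a gap exists by the theorems of Bourgain and Gamburd \cite{BG} and of Benoist and de Saxc\'e \cite{BdS}, but these give no bound uniform in the dimension. We use \cite{BdS} only in finitely many fixed dimensions.

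Gaps that do not deteriorate with the representation have also been studied for random circuits \cite{CHHLMT,BH,ABHHT}. In particular, Baer and Haah \cite{BH} prove gaps uniform in both the dimension and the representation for certain walks with continuous gates, including walks on orthogonal groups. We are not aware of an earlier determination of the norm in Theorem~\ref{th:gap}.

Several steps of our proof adapt known ideas. Comparing fixed algebraic local gates with Haar-random local gates is familiar from the theory of designs \cite{BHH}, as are moment calculations for random diagonal matrices in two unbiased bases \cite{NHKW}. Lemma~\ref{lem:moments} is an operator form of the flattening effect of randomized Hadamard transforms \cite{AC}, proved by the method of non-commutative Khintchine inequalities \cite{HP,Buchholz}. The random projections in Section~\ref{sec:deloc} are the steps of Kac's walk \cite{Maslen}. Doubling with independent blocks is a case of Di\c{t}\u{a}'s construction \cite{Dita}.

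\subsection{Organization}

Section~\ref{sec:dual} recalls weak duality. Section~\ref{sec:cert} finds, in each certificate, many reflections acting on small disjoint sets of coordinates. Section~\ref{sec:proof} proves the main results, treating representations of low and high degree separately. Two lemmas used there are proved in the appendices.

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, $e_a$ for the standard basis vectors, and $E_{ab}$ for the matrix units. Representations are unitary, ``irrep'' means irreducible representation, and projections are orthogonal. For $J\subseteq[d]$, the groups $O(J)$ and $SO(J)$ act on the coordinates in $J$ and fix the others. For a unit vector $x$, we write $S_x:=I-2xx^\top$. The letter $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$; their values may change between occurrences.

\section{Duals of positive definite function programs}\label{sec:dual}

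We use the following form of the weak duality lemma of \cite{BDK}.

\begin{Lemma}\label{lem:dual}
Let $\mu$ be a probability measure on $\sH(d)$ and let $c>0$. If $\|\what\mu(\pi)\|\le c$ for every non-trivial irrep $\pi$ of $O(d)$, then $B_\RR(d)\ge1+1/c$.
\end{Lemma}

\begin{proof}
Let $h$ be feasible. A continuous positive definite function is a diagonal matrix coefficient of a representation. Splitting off the invariant vectors and using $\int h\,d\nu=1$ gives $h(U)=1+\langle\pi(U)v,v\rangle$, where $\pi$ is a direct sum of non-trivial irreps and $\|v\|^2=h(I)-1$. Therefore $0\ge\int h\,d\mu\ge1-c\,(h(I)-1)$.
\end{proof}

In a representation $\pi$ of $O(d)$, let $\Pi$ be the projection to the vectors fixed by $W_d$, and put
\[
A_H:=\Pi\,\pi(H)\,\Pi\qquad\text{for }H\in\sH(d).
\]
For the Walsh certificate $\what\mu(\pi)=A_F$. For a doubled certificate, $\what\mu(\pi)$ is an average of operators $A_H$, and so is its adjoint, since $A_H^*=A_{H^\top}$.

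\section{The Hadamard dual certificates}\label{sec:cert}

The reflection $S_x$ for $x=\frac12(1,1,1,1)$ is not a signed permutation. As we will see, a vector in a representation can be nearly fixed by both this reflection and the signed permutations of a surrounding block of coordinates only if it is nearly fixed by all rotations of that block. To turn this constant loss into a very small bound, we need many such reflections on disjoint blocks.

\begin{Def}[Layer]
Call $x\in\QQ^m$ \emph{admissible} if $m\ge512$ and $x$ is a unit vector not of the form $\pm e_a$. An \emph{$x$-layer} $\sL$ in $\RR^d$ is a collection of $\lfloor d/m\rfloor$ reflections $S_{x_j}$, where the $x_j$ are copies of $x$ placed, in any order of coordinates, on pairwise disjoint $m$-element subsets of $[d]$. We write $P_\sL$ for the projection to the vectors fixed by all the $\pi(S_{x_j})$.
\end{Def}

The next two lemmas reduce both certificates to the quantities $\|P_\sL A_H\|$.

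\subsection{The doubled certificate}

\begin{Lemma}\label{lem:doubled}
Let $\mu$ be a doubled certificate with $d\ge512$, and let $x=\frac12(1,-1,1,-1,0,\dots,0)\in\QQ^{512}$. There is an $x$-layer $\sL$ such that, in every representation $\pi$,
\[
\|\what\mu(\pi)\|^2\le\max_{H\in\sH(d)}\|P_\sL A_H\|.
\]
\end{Lemma}

\begin{proof}
Let $T=\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$, and let $\Pi'$ be the projection to the vectors fixed by $W_n\times W_n$. Then
\[
A:=\what\mu(\pi)=\Pi\,\pi(H_0\oplus H_0)\,\Pi'\,\pi(T)\,\Pi.
\]
The order $n$ is even. For $1\le j\le n/2$, let $\tau_j\in W_n\times W_n$ exchange the coordinates $2j-1$ and $2j$. Then $T\tau_jT=S_{y_j}$, where
\[
y_j=\tfrac12\,(e_{2j-1}-e_{2j}+e_{n+2j-1}-e_{n+2j}),
\]
and so $\Pi'\pi(T)\pi(S_{y_j})=\Pi'\pi(T)$.

The supports of the $y_j$ partition $[d]$. Form $\lfloor d/512\rfloor$ disjoint groups of $128$ supports each, and select one $y_j$ from each group. This gives an $x$-layer $\sL$ with $\Pi'\pi(T)=\Pi'\pi(T)P_\sL$. Hence $\|A\|^2=\|AA^*\|\le\|P_\sL A^*\|$, and $A^*$ is an average of operators $A_H$.
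\end{proof}

\subsection{The Walsh certificate}

For the single matrix $F$ there are no independent blocks to average over. We obtain layers by conjugating suitable sign matrices by $F$.

\begin{Lemma}\label{lem:walsh}
Let $m=2^{18}$ and $d=2^t\ge m$. In every representation $\pi$,
\[
\|A_F\|^4\le2^{81}d^{-9}+\max_\sL\|P_\sL A_F\|,
\]
where $\sL$ ranges over the $x$-layers with $x\in(\frac1m\ZZ)^m$ admissible.
\end{Lemma}

\begin{proof}
Index the coordinates by $\FF_2^t$, so that $F_{ab}=d^{-1/2}(-1)^{a\cdot b}$. For $Z\subseteq\FF_2^t$, let $D_Z$ be the diagonal matrix with entries $-1$ on $Z$ and $1$ elsewhere, and put $g_Z:=FD_ZF$. Since $Fg_Z=D_ZF$, we have $\Pi\pi(F)\pi(g_Z)=\Pi\pi(F)$.

Let $Z,Z'$ be independent uniformly random linear subspaces of codimension $9$. There are at least $2^{9(t-9)}$ of these, so $Z=Z'$ with probability at most $2^{81}d^{-9}$. Let $v=A_Fv'$ for a unit vector $v'$. Then
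\begin{equation}\label{eq:walsh}
\|A_F^2v'\|^2=\|\Pi\pi(F)\,\EE\,\pi(g_Z)v\|^2\le\|\EE\,\pi(g_Z)v\|^2=\EE\,\langle\pi(g_{Z\triangle Z'})v,v\rangle.
\end{equation}

Fix $Z\ne Z'$ and put $g=g_{Z\triangle Z'}$. Choose a subspace $Z_0\subseteq Z\cap Z'$ of codimension $18$. The set $Z\triangle Z'$ is a union of cosets of $Z_0$, and
\[
g_{ab}=\frac1d\sum_z(D_{Z\triangle Z'})_{zz}\,(-1)^{z\cdot(a+b)}.
\]
Thus $g_{ab}$ depends only on $a+b$, lies in $\frac1m\ZZ$, and vanishes unless $a+b\in Z_0^\perp$. The diagonal entries equal $1-2|Z\triangle Z'|/d$, which lies strictly between $0$ and $1$. The columns $ge_a$ are therefore copies of one admissible vector $x\in(\frac1m\ZZ)^m$, placed on the cosets $a+Z_0^\perp$.

Choosing one $a$ from each coset gives an $x$-layer $\sL$ of reflections $S_{ge_a}=gS_{e_a}g^{-1}$. These fix $\pi(g)v$, because each $S_{e_a}\in W_d$ fixes $v$. Hence
\[
|\langle\pi(g)v,v\rangle|\le\|P_\sL v\|\le\|P_\sL A_F\|.
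\]
Substitute this in \eqref{eq:walsh}, and note that $\|A_F^2\|=\|A_F\|^2$ because $A_F$ is self-adjoint.
\end{proof}

\section{Dual bound in large dimension: Proof of Theorems~\ref{th:main} and~\ref{th:gap}}\label{sec:proof}

Throughout this section and the appendices, $d$ is even and sufficiently large. In low degree we estimate $A_H$ directly. In high degree we show that a vector in the image of $A_H$ has almost no component that is fixed by the rotations of many disjoint blocks, and we deduce that $P_\sL A_H$ is small. Both estimates hold for every Hadamard matrix.

\subsection{Overview of necessary representation theory of $O(d)$}

We use the following standard facts \cite{FH}. A tensor in $(\CC^d)^{\otimes k}$ is \emph{traceless} if its contraction along any two axes vanishes. Every irrep of $O(d)$ has the form $V_\lambda$ or $V_\lambda\otimes\det$, where $\lambda$ is a partition with at most $d/2$ parts and $V_\lambda$ is a subrepresentation of the traceless tensors of order $k=|\lambda|$. We call $k$ the \emph{degree} of the irrep.

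Let $X_{ab}$ be the skew-Hermitian operator by which $E_{ab}-E_{ba}\in\mathfrak{so}(d)$ acts. For a two-element set $\alpha=\{a,b\}$ with $a<b$, which we call an \emph{edge}, write $X_\alpha=X_{ab}$. For $J\subseteq[d]$, the Casimir operator
\[
\Omega_J:=-\sum_{\alpha\subseteq J}X_\alpha^2\succeq0
\]
commutes with $X_\alpha$ whenever $\alpha\subseteq J$ or $\alpha\cap J=\emptyset$. On an irrep, $\Omega_{[d]}$ is the scalar
\begin{equation}\label{eq:casimir}
\kappa=\sum_{j=1}^{d/2}\lambda_j(\lambda_j+d-2j)\ge\sum_{j=1}^{d/2}\lambda_j(d+1-2j)\ge\frac{kd}2.
\end{equation}
The last step is Chebyshev's sum inequality.

\subsection{Representations of low degree}

\begin{Prop}\label{prop:low}
Let $H\in\sH(d)$. In $\pi_4$, the projection $\Pi$ has rank one and $A_H=-\frac2d\Pi$. In every other non-trivial irrep of degree $k\le d^{1/100}$, we have $\|A_H\|\le Cd^{-3/2}$.
\end{Prop}

\begin{proof}
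A $W_d$-invariant vector in $V_\lambda\otimes\det$ is a tensor that is negated by each sign change $S_{e_a}$. Every element of $[d]$ must then occur in the index of each of its non-zero entries, which is impossible for $k<d$. It therefore suffices to study $W_d$-invariant traceless tensors of order $k\ge1$.

\emph{Expansion in set partitions.} Let $v$ be such a tensor, with $\|v\|=1$. Its entry at $i\in[d]^k$ depends only on the partition $\sigma$ of $[k]$ into the level sets of $i$; call this entry $v(\sigma)$. It vanishes unless all blocks of $\sigma$ have even size, so $k$ is even. Write $|\sigma|$ for the number of blocks. Since $k^2\le d$, at least $d^{|\sigma|}/2$ indices have pattern $\sigma$, and so
\[
|v(\sigma)|\le2d^{-|\sigma|/2}.
\]

For a partition $\rho$ of $[k]$, let $\delta_\rho$ be the tensor with entry $1$ at the indices constant on the blocks of $\rho$, and $0$ elsewhere. M\"obius inversion gives $v=\sum_\rho a_\rho\delta_\rho$. Here $a_\rho$ is a linear combination of the $v(\sigma)$ with $\sigma$ refining $\rho$, with coefficients of absolute value at most $k!$. There are at most $k^k$ partitions, so $a_\rho=0$ unless all blocks of $\rho$ are even, and
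\begin{equation}\label{eq:coef}
|a_\rho|\le2k^{2k}d^{-|\rho|/2}.
\end{equation}

If $\rho$ is a perfect matching, we can do better. In this case $a_\rho=v(\rho)$. Give distinct values to all but one of its pairs and contract the remaining pair. Tracelessness expresses $(d-k/2+1)v(\rho)$ as minus a sum of $k/2-1$ entries $v(\sigma)$ with $|\sigma|=k/2-1$. Hence
\begin{equation}\label{eq:coef-match}
|a_\rho|\le2k\,d^{-(|\rho|+1)/2}.
\end{equation}
We also note that $\delta_\rho$ is orthogonal to all traceless tensors whenever $\rho$ has a block of size two.

\emph{Degrees two and four.} For $k=2$ the last observation shows that no such $v$ exists. For $k=4$ it shows that $v$ is unique up to a scalar, and is proportional to
\[
v_4=\delta_{1234}-\frac1{d+2}\,(\delta_{12|34}+\delta_{13|24}+\delta_{14|23}).
\]
This tensor is symmetric, so it belongs to $\pi_4$. For $U\in O(d)$ we have $\langle U^{\otimes4}v_4,v_4\rangle=\sum_{i,j}U_{ij}^4-3d/(d+2)$. This equals $d(d-1)/(d+2)$ at $U=I$ and $-2(d-1)/(d+2)$ at $U=H$. The ratio is $-2/d$.

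\emph{Degree at least six.} Let $v'=\sum_{\rho'}a'_{\rho'}\delta_{\rho'}$ be a second invariant traceless unit tensor. Since $H^{\otimes k}v'$ is traceless, only those $\rho$ with all blocks of size at least four contribute to $\langle H^{\otimes k}v',v\rangle$. For these $\rho$, and for all $\rho'$, the bounds \eqref{eq:coef} and \eqref{eq:coef-match} give
\[
|a_\rho|\,d^{|\rho|}\le2k^{2k}d^{\lfloor k/4\rfloor/2},\qquad
|a'_{\rho'}|\,d^{|\rho'|}\le2k^{2k}d^{(k/2-1)/2}.
\]
The inner product $\langle H^{\otimes k}\delta_{\rho'},\delta_\rho\rangle$ is a sum of $d^{|\rho|+|\rho'|}$ terms of absolute value $d^{-k/2}$. Summing over at most $k^{2k}$ pairs $(\rho,\rho')$, we obtain
\[
|\langle H^{\otimes k}v',v\rangle|\le4k^{6k}d^{-b(k)},\qquad b(k):=\tfrac12\bigl(k/2+1-\lfloor k/4\rfloor\bigr).
\]
We have $b(k)\ge3/2$ for all even $k\ge6$, which settles $k<16$. For $16\le k\le d^{1/100}$, we have $k^{6k}\le d^{k/16}$ and $b(k)\ge k/8+1/2$, so the bound is at most $4d^{-3/2}$.
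\end{proof}

\subsection{Delocalization in high degree}\label{sec:deloc}

Put
\[
\gamma:=1/400,\qquad M:=\lfloor d^{1-\gamma}\rfloor,\qquad R_0:=1+\sqrt\kappa/d.
\]
In an irrep, the average of $-X_\alpha^2$ over all edges is the scalar $\kappa/\binom d2$. The next lemma says that, after a Hadamard matrix is applied to a $W_d$-invariant vector, no individual $X_\alpha$ is likely to be much larger than $R_0$. We prove it in Appendix~\ref{app:moments}.

\begin{Lemma}\label{lem:moments}
Let $v$ be a $W_d$-invariant unit vector in an irrep $\pi$, and let $u=\pi(H)v$ with $H\in\sH(d)$. For any edges $\alpha_1,\dots,\alpha_p$,
\[
|\langle X_{\alpha_1}\cdots X_{\alpha_p}u,u\rangle|\le C_pR_0^p.
\]
In particular, $\langle\Omega_J^pu,u\rangle\le C_p|J|^{2p}R_0^{2p}$ for every $J\subseteq[d]$.
\end{Lemma}

Now let $\alpha_1,\dots,\alpha_M$ be independent uniformly random edges, and let $\sG$ be the graph they form on $[d]$. Write $Q_\alpha$ for the projection to $\ker X_\alpha$, and $Q_\sG$ for the projection to $\bigcap_s\ker X_{\alpha_s}$.

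The components of $\sG$ are small. Indeed, a component with more than $m$ vertices contains a tree with $m$ edges. There are at most $C_md^{m+1}$ such trees, and each occurs with probability at most $\bigl(M/\binom d2\bigr)^m$. Hence
\begin{equation}\label{eq:components}
\Pr[\sG\text{ has a component with more than }m\text{ vertices}]\le C_md^{1-\gamma m}.
\end{equation}
Taking $m=(2p+1)/\gamma$ shows that the size of the largest component has $2p$-th moment at most $C_p$.

\begin{Lemma}\label{lem:graph}
Fix $K>0$, and let $d$ be sufficiently large in terms of $K$. If $u$ is as in Lemma~\ref{lem:moments} and $\pi$ has degree greater than $d^{1/100}$, then $\EE\|Q_\sG u\|^2\le d^{-K}$.
\end{Lemma}

\begin{proof}
Put $u_0=u$ and $u_s=Q_{\alpha_s}u_{s-1}$. Since $Q_\sG Q_{\alpha_s}=Q_\sG$, we have $\|Q_\sG u\|\le\|u_M\|$.

Let $R=d^\gamma R_0$, and let $p$ be a positive integer. For real $z$, the indicator of $z\ne0$ is at least $(z/R)^2-(z/R)^{2p}$. By the spectral theorem,
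\begin{equation}\label{eq:step}
\|u_{s-1}\|^2-\|u_s\|^2\ge R^{-2}\|X_{\alpha_s}u_{s-1}\|^2-R^{-2p}\|X_{\alpha_s}^pu_{s-1}\|^2.
\end{equation}

Since $\alpha_s$ is independent of $u_{s-1}$, the first term on the right has expectation $\eta\,\EE\|u_{s-1}\|^2$, where
\[
\eta=\frac\kappa{\binom d2R^2}\ge d^{-2\gamma}\frac\kappa{d^2+\kappa}\ge\frac14d^{2\gamma-1}.
\]
The last inequality uses $\kappa\ge d^{1+4\gamma}/2$, which follows from \eqref{eq:casimir}.

For the second term, let $J$ be the vertex set of the component containing $\alpha_s$ in the graph with edges $\alpha_1,\dots,\alpha_s$. Each of these edges is contained in $J$ or disjoint from it. Thus $\Omega_J$ commutes with $X_{\alpha_s}$ and with $Q_{\alpha_1},\dots,Q_{\alpha_{s-1}}$. Since also $0\preceq-X_{\alpha_s}^2\preceq\Omega_J$, Lemma~\ref{lem:moments} gives
\[
\|X_{\alpha_s}^pu_{s-1}\|^2\le\|\Omega_J^{p/2}u_{s-1}\|^2\le\|\Omega_J^{p/2}u\|^2\le C_p|J|^{2p}R_0^{2p}.
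\]
We have $\EE|J|^{2p}\le C_p$, so taking expectations in \eqref{eq:step} yields
\[
\EE\|u_s\|^2\le\bigl(1-\tfrac14d^{2\gamma-1}\bigr)\,\EE\|u_{s-1}\|^2+C_pd^{-2p\gamma}.
\]
After $M$ steps, $\EE\|u_M\|^2\le\exp(-d^\gamma/8)+C_pd^{1-2p\gamma}$. It remains to choose $p$ with $2p\gamma\ge K+2$.
\end{proof}

Permutation invariance lets us replace the random graph by any fixed family of blocks. For a family $\sJ$ of disjoint subsets of $[d]$, let $Q_\sJ$ be the projection to the vectors fixed by $\prod_{J\in\sJ}SO(J)$.

\begin{Prop}\label{prop:deloc}
Fix $K>0$, and let $d$ be sufficiently large in terms of $K$. Let $\sJ$ consist of at least $M$ disjoint subsets of $[d]$, each of size at least $512$. Then $\|Q_\sJ A_H\|\le d^{-K}$ for every $H\in\sH(d)$, in every irrep of degree greater than $d^{1/100}$.
\end{Prop}

\begin{proof}
Let $v=A_Hv'$, where $v'$ is a $W_d$-invariant unit vector. Then $v$ is the average of the vectors $\pi(wH)v'$ over $w\in W_d$, and each $wH$ is a Hadamard matrix. Lemma~\ref{lem:graph} and convexity give $\EE\|Q_\sG v\|^2\le d^{-2K-1}$.

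By \eqref{eq:components}, with probability at least $1/2$ all components of $\sG$ have at most $512$ vertices. So some graph $\sG$ with this property and at most $M$ edges satisfies $\|Q_\sG v\|^2\le2d^{-2K-1}\le d^{-2K}$.

There is a permutation $\sigma$ of $[d]$ carrying each component of $\sG$ that contains an edge into its own member of $\sJ$. The image of $Q_\sJ$ is then contained in that of $Q_{\sigma\sG}$. As $v$ is fixed by permutations,
\[
\|Q_\sJ v\|\le\|Q_{\sigma\sG}v\|=\|Q_\sG v\|\le d^{-K}.\qedhere
\]
\end{proof}

\subsection{From rotations to layers of reflections}

The only arithmetic input to the proof is the following statement in fixed dimension. We derive it from \cite{BdS} in Appendix~\ref{app:local}.

\begin{Lemma}\label{lem:local}
For each admissible $x\in\QQ^m$ there is $\theta=\theta(x)\in(0,1)$ with the following property. In any finite-dimensional representation $\pi$ of $O(m)$, let $\Pi$, $P$, and $Q$ be the projections to the vectors fixed by $W_m$, $S_x$, and $SO(m)$, respectively. Then
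\[
0\preceq\Pi P\Pi\preceq(1-\theta)Q+\theta I.
\]
\end{Lemma}

\begin{Prop}\label{prop:layer}
Fix an admissible $x$ and $K>0$, and let $d$ be sufficiently large in terms of $x$ and $K$. Then $\|P_\sL A_H\|\le d^{-K}$ for every $x$-layer $\sL$ and every $H\in\sH(d)$, in every irrep of degree greater than $d^{1/100}$.
\end{Prop}

\begin{proof}
Let $J_1,\dots,J_\ell$ be the sets of coordinates of the layer, where $\ell=\lfloor d/m\rfloor$. Let $\Pi_j,P_j,Q_j$ be the projections of Lemma~\ref{lem:local} for the restriction of $\pi$ to $O(J_j)$. Operators with different indices $j$ commute, so the inequalities of that lemma may be multiplied together.

Let $v=A_Hv'$ with $\|v'\|=1$. Every $\Pi_j$ fixes $v$, and hence
\[
\|P_\sL v\|^2=\Bigl\langle\prod_j\Pi_jP_j\Pi_j\,v,v\Bigr\rangle
\le\Bigl\langle\prod_j\bigl((1-\theta)Q_j+\theta I\bigr)v,v\Bigr\rangle
=\EE\|Q_\sJ v\|^2,
\]
where $\sJ$ contains each $J_j$ independently with probability $1-\theta$.

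The expected size of $\sJ$ is linear in $d$, while $M=o(d)$. By the Chernoff bound, $|\sJ|<M$ with probability at most $e^{-cd}$ for some $c=c(x)>0$. Otherwise Proposition~\ref{prop:deloc} applies, with $K+1$ in place of $K$. Thus $\|P_\sL v\|^2\le d^{-2K-2}+e^{-cd}\le d^{-2K}$.
\end{proof}

\subsection{Final steps}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
The operator $\what\mu(\pi)$ is an average of operators $A_H$. Proposition~\ref{prop:low} therefore gives the claims for $\pi_4$ and for all other non-trivial irreps of degree at most $d^{1/100}$.

Suppose the degree is larger. Only finitely many admissible vectors occur in Lemmas~\ref{lem:doubled} and~\ref{lem:walsh}, and they do not depend on $d$ or $H_0$. So Proposition~\ref{prop:layer} with $K=9$ applies to all of them once $d$ exceeds an absolute constant. It gives $\|\what\mu(\pi)\|^2\le d^{-9}$ for a doubled certificate, and $\|\what\mu(\pi)\|^4\le(2^{81}+1)d^{-9}$ for the Walsh certificate. In both cases $\|\what\mu(\pi)\|\le Cd^{-3/2}$.

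For large $d$ we have $Cd^{-3/2}<2/d$, and the last assertion follows from the Peter--Weyl theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:dual} to a doubled certificate with $c=2/d$. This gives $B_\RR(d)\ge d/2+1$, and Proposition~\ref{prop:welch} gives the reverse inequality. The statement about $N_\RR(d)$ is Proposition~\ref{prop:parity}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $f$ be the indicator of a set of measure $\beta$ containing no unbiased pair, and let $\mu$ be a doubled certificate. Splitting $f$ into its mean and a mean-zero part gives
\[
0=\iint f(U)f(UH)\,d\mu(H)\,d\nu(U)\ge\beta^2-\frac2d\,\beta(1-\beta),
\]
so $\beta\le2/(d+2)$. For the second part, $\EE\,\pi(U)=A_F^s$. This operator is the identity on the $O(d)$-invariant vectors and has norm at most $(2/d)^s$ on their orthogonal complement.
\end{proof}

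\appendix

\section{Moments of Lie algebra generators: Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Let $V$ be the space of $\pi$. We first bound the block matrix
\[
\mathbf X:=\sum_{a,b}E_{ab}\otimes X_{ab}=\sum_{a<b}(E_{ab}-E_{ba})\otimes X_{ab}
\]
acting on $\CC^d\otimes V$. The Casimir operator of this tensor product is $(d-1)+\kappa-2\mathbf X$.

Each highest weight of $SO(d)$ in $\CC^d\otimes V$ is obtained from a highest weight in $V$ by changing one coordinate by $\pm1$. The highest weights in $V$ equal $\lambda$ up to the sign of the last coordinate. By the formula for the Casimir eigenvalue in \eqref{eq:casimir}, every eigenvalue of the Casimir operator on $\CC^d\otimes V$ therefore differs from $\kappa+1$ by at most $2\lambda_1+d$. Since $\lambda_1^2\le\kappa$, we conclude that
\begin{equation}\label{eq:block}
\|\mathbf X\|\le\lambda_1+d\le dR_0.
\end{equation}

\emph{Averaging over signs.} For $1\le j\le p$, let $x^{(j)}$ and $y^{(j)}$ be the two rows of $H$ indexed by $\alpha_j$. Then
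\[
\pi(H)^{-1}X_{\alpha_j}\pi(H)=\sum_{a,b}Y^{(j)}_{ab},\qquad Y^{(j)}_{ab}:=x^{(j)}_ay^{(j)}_bX_{ab}.
\]
Conjugation by a diagonal sign matrix with entries $\epsilon_a$ multiplies $X_{ab}$ by $\epsilon_a\epsilon_b$, and such matrices fix $v$. So it suffices to bound the operator norm of
\[
\sum_{a\in[d]^{2p}}\EE[\epsilon_{a_1}\cdots\epsilon_{a_{2p}}]\;Y^{(1)}_{a_1a_2}\cdots Y^{(p)}_{a_{2p-1}a_{2p}},
\]
where the $\epsilon_a$ are independent uniform signs.

By the moment--cumulant formula, this operator equals $\sum_\rho c_\rho\Sigma_\rho$. Here $\rho$ ranges over the partitions of $[2p]$ without singleton blocks, $c_\rho$ is a product of cumulants of a uniform sign, and
\[
\Sigma_\rho:=\sum_{a\text{ constant on the blocks of }\rho}Y^{(1)}_{a_1a_2}\cdots Y^{(p)}_{a_{2p-1}a_{2p}}.
\]
As $\sum_\rho|c_\rho|\le C_p$, it is enough to prove $\|\Sigma_\rho\|\le(2R_0)^p$. If the positions $2j-1$ and $2j$ lie in one block for some $j$, then $\Sigma_\rho=0$, because $X_{aa}=0$. We may thus assume that each factor meets two distinct blocks.

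\emph{Factoring $\Sigma_\rho$.} Apply the $p$ factors from right to left. For each block that has been met and will be met again, store its index in an auxiliary tensor factor $\CC^d$, which we call a register. The first factor to meet a block creates its register, the last removes it, and any factor in between only reads it. This writes $\Sigma_\rho$ as a product of $p$ operators, each acting on $V$ and on the registers of two blocks. Dropping the superscript $j$, there are three cases.
\begin{enumerate}
\item Both registers are created, or both are removed. The squared norm is $\|\sum_{a,b}Y_{ab}^*Y_{ab}\|$ or $\|\sum_{a,b}Y_{ab}Y_{ab}^*\|$, and both equal $2\kappa/d^2$.
\item One register is created and the other is removed. The operator is the block matrix $(Y_{ab})_{a,b}$ or $(Y_{ab})_{b,a}$. Since $X_{ba}=-X_{ab}$, each is, up to sign, $\mathbf X$ multiplied on both sides by diagonal matrices of norm $d^{-1/2}$. By \eqref{eq:block} its norm is at most $R_0$.
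\item At least one register is only read. The operator is a direct sum of block rows, block columns, or single blocks of the matrices in the second case, so its norm is again at most $R_0$.
\end{enumerate}
Each of the $p$ operators has norm at most $2R_0$, which proves the first assertion of the lemma. The second follows by expanding $\Omega_J^p$ into at most $|J|^{2p}$ words of length $2p$. \qed

\section{The spectral gap in fixed dimension: Proof of Lemma~\ref{lem:local}}\label{app:local}

We use the following result.

\begin{Th}[Benoist and de Saxc\'e \cite{BdS}]\label{th:bds}
Let $G$ be a connected compact Lie group with simple Lie algebra. Let $S=S^{-1}$ be a finite set generating a dense subgroup of $G$, and suppose that in some basis of the Lie algebra the matrices $\mathrm{Ad}(g)$, $g\in S$, have algebraic entries. Then there is $c>0$ such that $\mathrm{Re}\,\frac1{|S|}\sum_{g\in S}\langle\pi(g)v,v\rangle\le1-c$ for every unit vector $v$ in every representation $\pi$ of $G$ without non-zero invariant vectors.
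\end{Th}

Let $\Gamma<O(m)$ be generated by $W_m$ and $S_x$. The reflections in $W_m$ are those along $\pm e_a$ and $(\pm e_a\pm e_b)/\sqrt2$. Since $x$ is admissible, $S_x\notin W_m$.

We claim that $\Gamma$ is infinite. Otherwise it is a finite irreducible real reflection group of rank $m\ge512$, hence of type $A_m$, $B_m$, or $D_m$ \cite{Humphreys}. It contains two reflections whose product has order $4$, because $W_m$ does, and this leaves only type $B_m$. But then $|\Gamma|=2^mm!=|W_m|$, a contradiction.

The closure of $\Gamma$ therefore has a non-zero Lie algebra, which is invariant under $W_m$. The action of $W_m$ on $\mathfrak{so}(m)$ is irreducible: the lines spanned by the $E_{ab}-E_{ba}$ carry distinct characters of the diagonal sign matrices and are permuted transitively. So $\Gamma\cap SO(m)$ is dense in $SO(m)$. This group is finitely generated and consists of rational matrices, so Theorem~\ref{th:bds} applies to a finite symmetric generating set $S$ of it. Let $L$ bound the lengths of the elements of $S$ as words in $W_m\cup\{S_x\}$.

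The projection $Q$ commutes with $\pi(O(m))$, and on its image the inequality of the lemma is immediate. It remains to consider a $W_m$-invariant unit vector $v\in\ker Q$. By Theorem~\ref{th:bds}, some $g\in S$ satisfies $\|\pi(g)v-v\|\ge c$. Telescoping along a word for $g$ gives $\|\pi(S_x)v-v\|\ge c/L$. Since $P=\frac12(I+\pi(S_x))$,
\[
\langle Pv,v\rangle=1-\frac14\|\pi(S_x)v-v\|^2\le1-\frac{c^2}{4L^2}.
\]
We may assume $c<1$, and the lemma follows with $\theta=1-c^2/(4L^2)$. \qed

\end{document}
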